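\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\R{\mathbb R}
\def\LS{\mathcal L^0}
\def\Lmax{L^{\max}}
\def\bigO{\mathcal O}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bfseries A short proof of the complexity bounds of a derivative-free line search method for bound-constrained problems}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Brilli, Cristofari, Liuzzi and Lucidi showed that a derivative-free line search method for bound-constrained problems in $n$ variables finds a point with criticality measure below $\epsilon$ within $\bigO(n\epsilon^{-2})$ iterations and $\bigO(n^2\epsilon^{-2})$ function evaluations, and that only $\bigO(n^2\epsilon^{-2})$ iterates of the whole run miss this tolerance. We give a short proof of these bounds, based on one lemma about a single line search and one scalar recursion. The proof also lowers the last bound to $\bigO(n\epsilon^{-2})$. The same lemma gives finite active-set identification when the iterates converge, or are bounded with non-degenerate limit points. We show by an example that identification can fail at an arbitrary limit point.

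\medskip
\noindent\textbf{MSC subject classifications.} 90C56. 90C30. 90C26.

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{prob}
\min\{f(x) : l_i\le x_i\le u_i,\ i=1,\dots,n\},
\end{equation}
where $-\infty\le l_i<u_i\le+\infty$ and the smooth function $f$ is accessible only through its values.

Worst-case bounds of order $\epsilon^{-2}$ are known for direct search, both without constraints~\cite{Vic} and with linear constraints~\cite{GRVZ19}, and for model-based methods~\cite{HR}. A particularly simple analysis exists for unconstrained direct search in which the stepsize never grows~\cite{KR}. Line search methods such as~\cite{LS} are harder to handle, because one iteration moves along several coordinates and may expand each step many times. Their complexity was studied in~\cite{BKLL} for unconstrained problems and, for~\eqref{prob}, by Brilli, Cristofari, Liuzzi and Lucidi~\cite{BCLL}.

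The main complexity result of~\cite{BCLL} consists of the three bounds recalled in the abstract (Theorems~5--7 there\footnote{Numbers, statements and constants refer to the arXiv version of~\cite{BCLL} whose assumptions are made on a level set.}). Its proof uses approximate tangent and normal cones, two estimates from~\cite{KLT}, a six-case study of the line search, and a merit function whose decrease is checked according to the number of expansions. We know of no simpler proof in the literature. The factor $n^2$ in the count of all iterates that miss the tolerance also appears in later work on noisy problems~\cite{DLL}. This paper makes two contributions.

\begin{itemize}
\item We prove the three bounds for the same algorithm and under the same assumptions, with none of the tools just listed and no imported result. Instead of estimating the gradient for each possible outcome of a line search, we note that on a steep slope only a bound can stop the search. We then measure an iteration by the larger of the new tentative stepsize and the \emph{Euclidean} length of the whole step. This one number controls the criticality measure and is square summable. As a by-product, the count of all iterates that miss the tolerance improves by a factor of order~$n$.

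\item We derive active-set identification from the same observation. Results of this kind are known for derivative-based methods~\cite{Cri,NSH} and for a model-based method~\cite{LMZ}. For the present method, \cite[Theorem~8]{BCLL} asserts identification along every convergent subsequence. That statement is false in general (Example~\ref{ex:id}), and we prove a corrected one.
\end{itemize}

The explicit constants of~\cite{BCLL} are recovered too. Two of its formulas need $\epsilon$ to be small relative to the initial stepsize, a condition that is not stated there but cannot be dropped (Example~\ref{ex:const}). The three orders of complexity hold for every $\epsilon$. Neither example is used in the proofs.

Several ingredients are borrowed. Square summability of the stepsizes is used for direct search in~\cite{GRVZ15} and for line searches in~\cite{BCLL,BKLL}. Bounding the change of the gradient during a sweep by the Euclidean length of the sweep is standard for cyclic coordinate descent~\cite{BT}. Our separate treatment of short and long components in Proposition~\ref{prop:chi} is an elementary form of the cone decomposition in~\cite{KLT}. The lower bound on the stepsize and the count of evaluations follow~\cite{Vic,BKLL,BCLL}.

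\subsection{Notations}
We write $[l,u]$ for the feasible box, $e_i$ for the $i$th coordinate vector and $\|\cdot\|$ for the Euclidean norm. For $y\in[l,u]$, the distances to the bounds are
\[
\rho(y,e_i)=u_i-y_i,\qquad \rho(y,-e_i)=y_i-l_i.
\]

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:compl} contains the whole complexity proof, Section~\ref{sec:id} deals with the active set, and Section~\ref{sec:concl} closes the paper.

\section{The algorithm}\label{sec:alg}
We restate Algorithms~1 and~2 of~\cite{BCLL}. The data are $x_0\in[l,u]$, $\theta,\delta\in(0,1)$, $\gamma>0$, $c\in(0,1]$ and tentative stepsizes $\tilde\alpha_0^1,\dots,\tilde\alpha_0^n>0$. A move from $y$ to $y'$ is \emph{accepted} if
\[
f(y')\le f(y)-\gamma\|y'-y\|^2,
\]
and \emph{rejected} otherwise. Trying a move costs one function evaluation.

\medskip
\noindent\textbf{Algorithm 1} (iteration $k=0,1,\dots$).
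\begin{enumerate}
\item Set $\Delta_k=\max_i\tilde\alpha_k^i$ and $y_k^1=x_k$.
\item For $i=1,\dots,n$, set $\nu_k^i=\max\{\tilde\alpha_k^i,c\Delta_k\}$ and run Algorithm~2 on $(y_k^i,i,\nu_k^i)$ to get a stepsize $\alpha_k^i$ and a point $y_k^{i+1}$.
\item Set $x_{k+1}=y_k^{n+1}$. If $x_{k+1}\ne x_k$ (\emph{successful} iteration), set $\tilde\alpha_{k+1}^i=\max\{\nu_k^i,\alpha_k^i\}$ for all $i$. Otherwise (\emph{unsuccessful} iteration), set $\tilde\alpha_{k+1}^i=\theta\nu_k^i$ for all $i$.
\end{enumerate}

\noindent\textbf{Algorithm 2} (line search on $(y,i,\nu)$).
\begin{enumerate}
\item For $d=-e_i$ and then $d=e_i$: if $\nu\le\rho(y,d)$ and the move from $y$ to $y+\nu d$ is accepted, set $\alpha=\nu$ and go to step~2. If neither direction qualifies, return $\alpha=0$ and $y^+=y$.
\item While $\alpha<\rho(y,d)$ and the move from $y+\alpha d$ to $y+\omega d$ is accepted, where $\omega=\min\{\alpha/\delta,\rho(y,d)\}$, set $\alpha=\omega$.
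\item Return $\alpha$ and $y^+=y+\alpha d$.
\end{enumerate}

An expansion in step~2 is \emph{truncated} if $\omega<\alpha/\delta$. Only the last move tried by a line search can be truncated. Note also that $c\Delta_k\le\nu_k^i\le\Delta_k=\max_j\nu_k^j$.

The analysis is carried out in terms of
\[
s_k=x_{k+1}-x_k,\qquad r_k=\max\{\Delta_{k+1},\|s_k\|\}.
\]
Since $|(s_k)_i|=\alpha_k^i$, the update rule gives
\begin{equation}\label{update}
\begin{aligned}
&\Delta_{k+1}=r_k=\theta\Delta_k &&\text{if $k$ is unsuccessful},\\
&\Delta_{k+1}=\max\{\Delta_k,\|s_k\|_\infty\},\quad r_k=\max\{\Delta_k,\|s_k\|\} &&\text{if $k$ is successful}.
\end{aligned}
\end{equation}

\section{Convergence and worst-case complexity}\label{sec:compl}

\subsection{Assumptions and preliminary results}
Let $\LS=\{x\in\R^n: f(x)\le f(x_0)\}$. We work throughout under the assumptions of~\cite{BCLL}.

\begin{assumption}\label{a1}
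The function $f\colon\R^n\to\R$ is continuously differentiable, $\nabla f$ is $L$-Lipschitz on an open convex set $\mathcal S\supseteq\LS$, and $f\ge f_{\min}$ on $[l,u]$.
\end{assumption}

\begin{assumption}\label{a2}
$\|\nabla f\|\le M_g$ on $\LS$.
\end{assumption}

Put $F=f(x_0)-f_{\min}$. Let $\Lmax\ge0$ be any constant such that
\[
|\nabla_if(x+te_i)-\nabla_if(x)|\le\Lmax|t|\quad\text{for all $i$ and all } x,\,x+te_i\in\mathcal S\cap[l,u].
\]
Both $L$ and the largest coordinate-wise Lipschitz constant of~\cite{BCLL} qualify. Constants hidden in $\bigO(\cdot)$ may depend on $L$, $M_g$, $F$, $\Delta_0$ and $\theta,\delta,\gamma,c$, but not on $n$ or $\epsilon$. The criticality measure is
\[
\chi(x)=\max\{-\nabla f(x)^\top v: x+v\in[l,u],\ \|v\|\le1\}.
\]

The next lemma applies to every line search of the run, since accepted moves preserve feasibility and decrease $f$.

\begin{lemma}\label{lem}
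Let $y\in\LS\cap[l,u]$ and $\nu>0$. The line search on $(y,i,\nu)$ terminates, and its output has the following properties.
\begin{itemize}
\item[(a)] $f(y)-f(y^+)\ge\frac12\gamma(1-\delta)\alpha^2$.
\item[(b)] Let $e\in\{\pm e_i\}$, $\rho=\rho(y,e)$ and $b=\max\{\nu,\alpha/\delta\}$. If
\[
-\nabla f(y)^\top e>(\gamma+\Lmax)\,b,
\]
then $y^+=y+\rho e$ when $\nu\le\rho$, and $y^+=y$ when $\nu>\rho$. In both cases $\rho\le\max\{\nu,\alpha\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The case $\alpha=0$ is trivial. Let $t_1<\dots<t_p$ be the stepsizes accepted up to some moment, and put $t_0=0$ and $\kappa=(1-\delta)/(1+\delta)$. For $1\le j<p$ we have $t_{j-1}\le\delta t_j$, hence $(t_j-t_{j-1})^2\ge\kappa(t_j^2-t_{j-1}^2)$. Therefore
\[
\frac{f(y)-f(y+t_pd)}{\gamma}\ge\sum_{j=1}^p(t_j-t_{j-1})^2\ge\kappa t_{p-1}^2+(t_p-t_{p-1})^2\ge\frac{1-\delta}{2}\,t_p^2,
\]
where the last step minimizes over $t_{p-1}$. As $f\ge f_{\min}$, the accepted stepsizes are bounded. So the loop ends and (a) holds.

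(b) Every trial point is within distance $b$ of $y$. On the interval
\[
I=\{t\in[-b,b]: y+te\in\mathcal S\cap[l,u]\}
\]
the function $\varphi(t)=f(y+te)$ satisfies $\varphi'<-\gamma b$. The move to $y-\nu e$, if tried, increases $f$ and is rejected, because either $-\nu\in I$ or $y-\nu e\notin\mathcal S\supseteq\LS$.

Let $\tau=\sup I$. By continuity $\varphi(\tau)\le\varphi(0)$, so $y+\tau e\in\LS\subseteq\mathcal S$. Since $\mathcal S$ is open, $\tau=\min\{b,\rho\}$. Thus every move tried along $e$ takes place within $I$. If its length is $t\le b$, it lowers $f$ by at least $\gamma bt\ge\gamma t^2$ and is accepted. Hence only the bound can prevent or stop the search along $e$.
\end{proof}

\subsection{Global convergence}
Part~(a) of the lemma shows that $\{r_k\}$ is square summable.

\begin{proposition}\label{prop:sum}
With $\mu=\gamma\min\{c^2,\frac12(1-\theta^2)(1-\delta)\}$, we have
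\[
\sum_{k=0}^\infty r_k^2\le A:=\frac{\theta^2\Delta_0^2}{1-\theta^2}+\frac F\mu .
\]
\end{proposition}

\begin{proof}
Let $D_k=f(x_k)-f(x_{k+1})$. We claim that
\begin{equation}\label{rec}
r_k^2\le\theta^2\Delta_k^2+(1-\theta^2)D_k/\mu .
\end{equation}
If $k$ is unsuccessful, this is an equality by~\eqref{update}. If $k$ is successful, a move of length at least $c\Delta_k$ is accepted, so $\Delta_k^2\le D_k/\mu$. Moreover, Lemma~\ref{lem}(a), summed over the coordinates, gives $\|s_k\|^2\le(1-\theta^2)D_k/\mu$. So the right-hand side of~\eqref{rec} bounds both $\Delta_k^2$ and $\|s_k\|^2$, and the claim follows.

Since $\Delta_k\le r_{k-1}$ for $k\ge1$, each partial sum $R$ of the series satisfies $R\le\theta^2(\Delta_0^2+R)+(1-\theta^2)F/\mu$, that is, $R\le A$.
\end{proof}

Part~(b) shows that $r_k$ controls $\chi(x_k)$. Define
\[
C_0=\frac{\gamma+\Lmax+M_g}{\theta},\qquad
C=\max\Bigl\{C_0,\ \frac{\gamma+\Lmax}{\delta}+L+\frac{M_g}{\theta}\Bigr\}.
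\]

\begin{proposition}\label{prop:chi}
For every $k$ we have $\chi(x_k)\le\sqrt n\,Cr_k$. If $k$ is unsuccessful, then $\chi(x_k)\le\sqrt n\,C_0\Delta_{k+1}$.
\end{proposition}

\begin{proof}
Let $g=\nabla f(x_k)$ and $b_k=\max\{\Delta_k,\|s_k\|/\delta\}$, and let $v$ attain the maximum in $\chi(x_k)$. If $|v_i|\le r_k/\theta$, then $-g_iv_i\le|g_i|r_k/\theta$. Otherwise put $e=\operatorname{sign}(v_i)e_i$. The points $y_k^i$ and $x_k$ have the same $i$th component, so
\[
\rho(y_k^i,e)\ge|v_i|>r_k/\theta\ge\max\{\nu_k^i,\alpha_k^i\}.
\]
Lemma~\ref{lem}(b) then forces $-\nabla f(y_k^i)^\top e\le(\gamma+\Lmax)b_k$. As $\|y_k^i-x_k\|\le\|s_k\|$, we get $-g_iv_i\le\bigl((\gamma+\Lmax)b_k+L\|s_k\|\bigr)|v_i|$.

Summing over $i$, with $\|v\|_1\le\sqrt n$ and $\|g\|_1\le\sqrt nM_g$, yields
\[
\chi(x_k)\le\sqrt n\bigl((\gamma+\Lmax)b_k+L\|s_k\|+M_gr_k/\theta\bigr).
\]
If $k$ is successful, then $b_k\le r_k/\delta$ and $\|s_k\|\le r_k$. If not, then $s_k=0$ and $b_k=r_k/\theta=\Delta_{k+1}/\theta$.
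\end{proof}

The two propositions together give convergence in a quantitative form.

\begin{theorem}\label{th:conv}
The iterates satisfy $\sum_{k=0}^\infty\chi(x_k)^2\le nC^2A$. Moreover, $\chi(x_k)$, $\Delta_k$ and $\|x_{k+1}-x_k\|$ tend to zero.
\end{theorem}

In particular, every limit point $\bar x$ is stationary: $\nabla_if(\bar x)>0$ implies $\bar x_i=l_i$, and $\nabla_if(\bar x)<0$ implies $\bar x_i=u_i$. Otherwise a fixed small multiple of $e_i$ would keep $\chi$ away from zero near $\bar x$.

\subsection{Worst-case complexity}
For $\epsilon>0$, let $K_\epsilon=\{k:\chi(x_k)\ge\epsilon\}$ and let $j_\epsilon$ be the first index outside $K_\epsilon$. Let $N_\epsilon$ be the number of function evaluations made in iterations $0,\dots,j_\epsilon-1$, the value $f(x_0)$ being given. We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\epsilon>0$ and $\sigma=\min\{\Delta_0,\ \epsilon/(\sqrt n\,C_0)\}$. Then
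\begin{itemize}
\item[(i)] $j_\epsilon\le|K_\epsilon|\le nC^2A\,\epsilon^{-2}$;
\item[(ii)] $j_\epsilon\le A\sigma^{-2}$;
\item[(iii)] $N_\epsilon\le2nj_\epsilon+\dfrac{F}{\gamma c^2}\max\Bigl\{1,\dfrac{\delta^2}{(1-\delta)^2}\Bigr\}\sigma^{-2}$.
\end{itemize}
Consequently $|K_\epsilon|$ and $j_\epsilon$ are $\bigO(n\epsilon^{-2})$, and $N_\epsilon$ is $\bigO(n^2\epsilon^{-2})$.
\end{theorem}

\begin{proof}
Point (i) is immediate from Theorem~\ref{th:conv}.

By~\eqref{update}, $\Delta_k$ decreases only at unsuccessful iterations. At such an iteration $k<j_\epsilon$, Proposition~\ref{prop:chi} gives $\Delta_{k+1}\ge\sigma$. Hence $\Delta_k\ge\sigma$ for all $k\le j_\epsilon$. So $r_k\ge\sigma$ for $k<j_\epsilon$, and (ii) follows from Proposition~\ref{prop:sum}.

In one line search, at most two of the moves tried are rejected or truncated, namely the first and the last. Every other move tried before iteration $j_\epsilon$ is accepted and has length at least $\ell=c\sigma\min\{1,(1-\delta)/\delta\}$. It lowers $f$ by at least $\gamma\ell^2$, so there are at most $F/(\gamma\ell^2)$ such moves. This is (iii).

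For the orders, take $\Lmax=L$. If $j_\epsilon=0$, then $N_\epsilon=0$. Otherwise $\epsilon\le\chi(x_0)\le M_g$, and so $\sigma^{-2}\le\max\{nC_0^2,M_g^2/\Delta_0^2\}\epsilon^{-2}$.
\end{proof}

This completes the complexity proof. It remains to compare constants.

\begin{remark}\label{rem}
The bounds of~\cite{BCLL} are written in terms of $c_3=C_0$,
\[
c_2=\sqrt n\max\Bigl\{c_3,\frac{\gamma+L}{\delta}+L\sqrt n+\frac{M_g}{\theta}\Bigr\},\qquad B=\frac{F+\eta\Delta_0^2}{c_1},
\]
where $0<\eta<\gamma\delta^2(1-\delta)^2$ and
\[
c_1=\min\bigl\{\gamma c^2,\ \gamma\delta^2(1-\delta)^2-\eta,\ \eta(1-\theta^2)/\theta^2\bigr\}.
\]
Averaging the last two entries with weights $1-\theta^2$ and $\theta^2$ gives $c_1\le\gamma(1-\theta^2)\delta^2(1-\delta)^2$, whence $c_1\le\mu$. The last entry gives $\eta/c_1\ge\theta^2/(1-\theta^2)$. Thus $A\le B$ for every $\eta$.

Applied with $\min\{L,\Lmax\}$ in place of $\Lmax$, point (i) therefore implies the bound $|K_\epsilon|\le c_2^2B\epsilon^{-2}$ of~\cite[Theorem~5]{BCLL}. If $\epsilon\le\sqrt n\,c_3\Delta_0$, then $\sigma^{-2}=nc_3^2\epsilon^{-2}$, and (ii) and (iii) imply the formulas of~\cite[Theorems~6 and~7]{BCLL}:
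\begin{equation}\label{old}
j_\epsilon\le\Bigl\lfloor\frac{nc_3^2B}{\epsilon^2}\Bigr\rfloor,\qquad
N_\epsilon\le2n\Bigl\lfloor\frac{nc_3^2B}{\epsilon^2}\Bigr\rfloor+\Bigl\lfloor\frac{nc_3^2F}{\gamma c^2\epsilon^2}\max\Bigl\{1,\frac{\delta^2}{(1-\delta)^2}\Bigr\}\Bigr\rfloor.
\end{equation}
\end{remark}

In~\cite{BCLL}, \eqref{old} is stated for all $\epsilon$. The argument there compares each successful iteration with an earlier unsuccessful one, which need not exist. Without a restriction on $\epsilon$, both formulas can fail.

\begin{example}\label{ex:const}
Let $m\ge4$, $n=4m$, $\lambda=m^{-1/2}$ and $h=\lambda/m$. Split the variables into four consecutive blocks of size $m$, and let $\lambda X_j$ be the sum of the variables in block $j$. On $[-2\lambda,2\lambda]^n$ consider
\[
f(x)=\lambda^2\cos\bigl(\tfrac\pi2(X_1-X_4)\bigr)\sin(X_2-X_3)-h\sum_{i=1}^n x_i,
\]
with $x_0=0$, $\tilde\alpha_0^i=h$, $\gamma=c=1$ and $\delta=\theta=1/4$. We may take $\Lmax=\pi^2/4$, $M_g=4$ and $F=9/m$. For $\epsilon=1$ and fixed $\eta$, \eqref{old} would bound $j_1$ and $N_1/n$ independently of $m$.

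However, $x_k=(kh,\dots,kh)$ for $k\le m$. Indeed, by induction on the line searches, the sine vanishes while blocks~1 and~4 are explored, and the cosine vanishes while blocks~2 and~3 are. So each search sees an affine function of slope $-h$, accepts the step $h$ and rejects its expansion to $4h$. The vector $v$ equal to $-\lambda/2$ on block~2, $\lambda/2$ on block~3 and zero elsewhere gives $\chi(x_k)\ge m\lambda^2=1$. Hence $N_1/n\ge j_1>m$.
\end{example}

\section{Finite active-set identification}\label{sec:id}
For a stationary point $x^*$, the indices of the bounds that are active with strict complementarity form the set
\[
\mathcal Z^+(x^*)=\{i: x_i^*\in\{l_i,u_i\},\ \nabla_if(x^*)\ne0\}.
\]
Near $x^*$ the slope towards such a bound stays away from zero, while the stepsizes vanish. This is the situation of Lemma~\ref{lem}(b).

\begin{theorem}\label{th:id}
Suppose that a subsequence $\{x_k\}_K$ converges to $x^*$. Then $\{x_{k+1}\}_K$ converges to $x^*$, and the following hold for each $i\in\mathcal Z^+(x^*)$.
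\begin{itemize}
\item[(i)] For all large $k\in K$ we have $(x_{k+1})_i=x_i^*$, unless $0<|(x_k)_i-x_i^*|<\nu_k^i$, in which case $(x_{k+1})_i=(x_k)_i$.
\item[(ii)] Assume that $\{x_k\}$ is bounded and has no limit point $\bar x$ with $\bar x_i=x_i^*$ and $\nabla_if(\bar x)=0$. (This holds if $\{x_k\}$ converges.) Then $(x_k)_i=x_i^*$ for all large $k$, whether in $K$ or not.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:conv}, $s_k\to0$, which gives the first claim. Also $y_k^i-x_k\to0$ and $\max\{\nu_k^i,\alpha_k^i/\delta\}\to0$. We treat $x_i^*=l_i$, so that $\nabla_if(x^*)>0$; the upper bound is symmetric. For large $k\in K$, Lemma~\ref{lem}(b) applies at $y_k^i$ with $e=-e_i$ and $\rho=(x_k)_i-l_i$. This proves (i).

For (ii), let $a_k=\nabla_if(x_k)$, so that $a_{k+1}-a_k\to0$. If $\liminf a_k\le0$, then every $t\in(0,\nabla_if(x^*))$ is a limit value of $\{a_k\}$. By boundedness, $t$ is the value of $\nabla_if$ at a limit point of $\{x_k\}$, whose $i$th component is $l_i$ by stationarity. The limit points form a compact set, so letting $t\downarrow0$ produces one of the excluded kind.

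Hence $\liminf a_k>0$, and the alternative in (i) holds for all large $k$: the $i$th component is either set to $l_i$ or left unchanged. It cannot remain at a fixed positive distance from $l_i$, because $\nu_k^i\to0$.
\end{proof}

The argument for $\liminf a_k>0$ is a scalar version of the connectedness argument in~\cite[Proposition~8]{BCLL}. Theorem~8 of~\cite{BCLL} states (i) without the exception, and its proof takes the first trial step towards the bound to be feasible. The next example shows that the exception is needed.

\begin{example}\label{ex:id}
Write $x=(p,q,z)\in[0,1]\times[-1,2]\times[-4,4]$. We make $q$ travel back and forth between $0$ and $1$, while $p$ tends to zero but never reaches it.

For $m\ge0$ let $G_m=4^{-m}$, $z_m=4G_m/3$ and $h_m=G_m^2/16$. Let $w_m=q$ for even $m$ and $w_m=1-q$ for odd $m$. Choose smooth nonincreasing functions $P,Q$ on $[0,1]$ with
\[
P(t)=\tfrac78-t^2,\ \ Q(t)=1\ \text{ on }[0,\tfrac14],\qquad P(t)=\tfrac1{16},\ \ Q(t)=\tfrac7{128}\ \text{ near }t=1.
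\]
On the strip $z_{m+1}\le z\le z_m$ define
\[
\psi(q,z_m-tG_m)=G_m^2\bigl(w_mP(t)+(1-w_m)Q(t)\bigr),\qquad t\in[0,1].
\]
Set $\psi=0$ for $z\le0$ and $\psi(q,z)=\psi(q,z_0)$ for $z\ge z_0$. Values and gradients match at each $z_m$. For bounded $q$, they tend to zero as $z\downarrow0$, and the second derivatives are bounded uniformly in $m$. So $\nabla\psi$ is locally Lipschitz. Let
\[
f(p,q,z)=\tfrac23p^2+\tfrac1\pi\,p\sin(\pi q)+\psi(q,z),
\]
multiplied by a smooth compactly supported function equal to $1$ near the box. Then Assumptions~\ref{a1} and~\ref{a2} hold with $\mathcal S=\R^3$.

Take $\gamma=c=1$, $\delta=\theta=1/4$, $x_0=(h_0/3,0,z_0)$ and $\tilde\alpha_0^i=h_0$. All three searches of iteration $k$ start with the stepsize $\Delta=\Delta_k$. We claim that, at the start of each iteration, $3p$ and $\Delta$ are integer powers of $4$, $z=z_m$ for some $m$, and one of the following holds:
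\begin{itemize}
\item $w_m=0$, $\Delta\ge h_m$ and $3p\le4\Delta$;
\item $w_m\in(0,1)$ is a multiple of $h_m$, $\Delta=h_m$ and $3p\le\Delta$.
\end{itemize}
This is true for $k=0$. From such a state the three searches act as follows.

\emph{Search in $p$.} Increasing $p$ increases $f$. If $3p\le\Delta$, the opposite move is infeasible. If $3p=4\Delta$, then $\sin(\pi q)=0$, and the move to $\Delta/3$ lowers $f$ by $\frac{10}9\Delta^2$ and is accepted. Its truncated expansion to $p=0$ lowers $f$ by only $\frac23(\Delta/3)^2$ and is rejected. In either case $0<p\le\Delta/3$ afterwards.

\emph{Search in $q$.} Since $\psi(q,z_m)=G_m^2-2h_mw_m$, the derivative of $f$ with respect to $w_m$ is within $\Delta/3$ of $-2h_m$. If $\Delta\ge4h_m$, its modulus is less than $\Delta$ and nothing is accepted. If $\Delta=h_m$, then $w_m$ grows by $h_m$, and the expansion, a move of length $3h_m$, is rejected.

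\emph{Search in $z$.} For $q\in[0,1]$, $\psi$ is nonnegative and nondecreasing in $z$, so upward moves are rejected. Downward moves of length $\Delta\ge G_m$ are rejected because $\psi(q,z_m)\le G_m^2$ and $\psi(q,z_{m+1})>0$. One of length $\Delta\le G_m/4$ lowers $f$ by $w_m\Delta^2$, so it is accepted exactly when $w_m=1$. In that case the expansions up to $G_m/4$ are accepted, since $\omega^2-\alpha^2\ge(\omega-\alpha)^2$. The expansion to $G_m$ lowers $f$ by $\frac34G_m^2\ge(\frac34G_m)^2$ and is accepted. The one to $4G_m$ is rejected.

Thus $\Delta$ decreases to $h_m$, with at most one successful iteration at each larger value. Then $w_m$ runs from $0$ to $1$ in steps of $h_m$. When it arrives, $z$ becomes $z_{m+1}$ and $\Delta$ becomes $G_m$, with $w_{m+1}=0$. This proves the claim and shows that every $m$ is reached.

For each $m$, some iterate has $q=1/2$, $z=z_m$ and $p\le h_m/3$. Hence $x^*=(0,1/2,0)$ is a limit point, and $\nabla f(x^*)=(1/\pi,0,0)$ gives $1\in\mathcal Z^+(x^*)$. Yet the first component of every iterate is positive.
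\end{example}

\section{Conclusions}\label{sec:concl}
The complexity theory of the method of~\cite{BCLL} rests on two facts about one line search: it lowers $f$ in proportion to the square of its step, and on a steep slope it stops only at a bound. They give $\sum_k\chi(x_k)^2=\bigO(n)$. So the bound $\bigO(n\epsilon^{-2})$ holds for the number of all iterates that miss the tolerance, and not only for the index of the first one that meets it.

The second fact also gives active-set identification and shows its only obstacle, an initial stepsize larger than the distance to the bound. Shortening the first trial step to the bound, as in~\cite{LS}, is a natural way to remove that obstacle. We have not analyzed this variant.

\end{document}
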